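# When Realizability Alone Suffices for Offline Policy Optimization: A Quasianalytic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Can offline reinforcement learning (RL) succeed if the value class merely contains the true $q$-functions and the data merely cover the comparator policy? Known lower bounds exclude a guarantee that is uniform over Markov decision processes (MDPs), but their hard instance changes with the sample size. We study an arbitrary fixed MDP and find a sharp threshold in how the value class depends on its parameters. If the dependence is real-analytic, as for tanh or GELU networks, a bi-level pessimistic algorithm has regret $\widetilde O(n^{-1/2})$ against every candidate policy with a square-integrable density ratio. It needs no Bellman completeness, no model of the density ratio, no identification or rank condition, and no smoothness of the dynamics. For a class with $d$ parameters, even $d+1$ random weight functions achieve this rate. In contrast, for a network of three ReLU units, every algorithm converges arbitrarily slowly on some fixed MDP in which all candidate policies are covered. On the Denjoy–Carleman scale of smoothness, quasianalyticity is exactly the boundary between these two behaviors.

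## 1 Introduction

Offline RL learns a policy from logged transitions. Pessimism allows a learner to compete with the policies that the data cover, without requiring coverage of the others. Under function approximation, however, the standard guarantees ask for more than *realizability*, the condition that the value class contains the true $q$-functions. They require a class closed under Bellman updates [22], or a second class containing the density ratio of the comparator [11, 26, 29]. Both are assumptions about the unknown dynamics.

Zhou [28] proposed to dispense with both. The algorithm there keeps the value functions whose weighted average Bellman errors are small over a weight class $\Omega$, and chooses the policy with the best worst-case value. The stated guarantee is $n^{-1/2}$ regret under realizability, finite pseudo-dimension and $L_2$ coverage, with $\Omega$ allowed to be misspecified. Its proof bounds the $L_2$ norm of a Bellman residual by the largest weighted average over $\Omega$ (the third lemma in the proof of Theorem 4.1 there). This step holds if $\Omega$ contains the normalized residuals, and fails in general. No uniform repair exists: Foster et al. [7] show that realizability and coverage can require a sample size polynomial in the number of states.

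Their hard MDP grows with $n$, whereas a user faces one MDP and collects more data from it. This leaves open whether the goal of [28] is attainable:

> *On each fixed MDP, do realizability and coverage of the comparator give $n^{-1/2}$ regret?*

Classical results on conditional moment restrictions treat identified models with a full-rank Jacobian [6, 14]. Limited exploration destroys identification, and neural networks have degenerate Jacobians, so those results do not answer the question.

**Our contribution.** We show that the answer depends on the parameterization, and that pseudo-dimension does not decide it.

1. For analytic, and more generally quasianalytic, value classes the answer is yes (Theorem 4.1). The leading term has the form known under Bellman completeness, with an absolute constant. Missing completeness costs one additive, instance-dependent constant, which the algorithm need not know. Without any coverage, the statistical error still decays polynomially (Theorem 4.2).
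2. For a three-unit ReLU network of pseudo-dimension at most two, no algorithm attains any prescribed rate on all fixed MDPs. The same happens in every non-quasianalytic Denjoy–Carleman class (Theorem 4.3). On this scale the optimal rate jumps from exponent $1/2$ to arbitrarily slow (Corollary 4.1).
3. For quasianalytic classes, the missing inequality of [28] holds up to a finite constant for any weight class with dense linear span. It also holds almost surely for $d+1$ random weights (Theorem 5.1).

The positive results follow from one fact: for any dynamics, the directions of the Bellman residuals of a quasianalytic class lie in a compact subset of $L_2$. We prove this by resolution of singularities, following an argument of Watanabe [21]. Appendix F gives further related work and the sources of the techniques.

## 2 Preliminaries and Notations

**Markov decision process.** An MDP consists of standard Borel spaces $\mathcal S,\mathcal A$, a transition kernel $P$, a reward function $r\in[0,\bar V]$, a discount $\gamma\in(0,1)$ and an initial state $s^0$. Write $q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}q(s,a)$ and $P^\pi q(s,a)=\mathbb E[q(s',\pi)\mid s,a]$. The function $q^\pi$ is the bounded solution of $q=r+\gamma P^\pi q$. The return is $J(\pi)=q^\pi(s^0,\pi)$, and $d_\pi$ is the normalized discounted occupancy.

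**Offline RL under function approximation.** We observe $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. An *instance* is an MDP together with $\mu$. The learner knows $\gamma$, $s^0$, a policy class $\Pi$, and a value class $\mathcal Q=\{q_\theta:\theta\in\Theta\}$ with $\Theta=[0,1]^d$. Define the temporal-difference error and the Bellman residual by
$$
\Delta_{\theta,\pi}=r+\gamma q_\theta(s',\pi)-q_\theta(s,a),\qquad
R_\pi(\theta)=r+\gamma P^\pi q_\theta-q_\theta .
$$
We write $\mathbb P_n$ for the sample average, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. The letter $c$ denotes absolute constants. As usual, suprema over function classes are assumed measurable.

**Exploration and coverage.** Let $\mathcal U(\pi)=\|d_\pi/\mu\|\ge1$, with $\mathcal U(\pi)=\infty$ if the density does not exist. A policy is *covered* if $\mathcal U(\pi)<\infty$. For such a policy, telescoping and Cauchy–Schwarz give
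$$
J(\pi)-q_\theta(s^0,\pi)=\frac{\mathbb E_{d_\pi}R_\pi(\theta)}{1-\gamma}
\le\frac{\mathcal U(\pi)\,\|R_\pi(\theta)\|}{1-\gamma}. \tag{1}
$$

## 3 Multiscale Bi-Level Policy Optimization Algorithm

**Step 1: weights at every resolution.** Fix partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal S\times\mathcal A$. We require that each refines the previous one, that $\mathcal P_m$ has at most $m$ cells, and that together they generate the Borel $\sigma$-field. Such partitions exist on every standard Borel space. Let $\Omega_m$ be the functions constant on the cells of $\mathcal P_m$, and set
$$
T_m(\theta,\pi)^2=\max_{\tau\in\Omega_m}\mathbb P_n\big(2\tau\Delta_{\theta,\pi}-\tau^2\big)
=\sum_{C\in\mathcal P_m:\,n_C>0}\frac{n_C}{n}\,\bar\Delta_C^{\,2}.
$$
Here $n_C$ counts the samples with $(s,a)\in C$, and $\bar\Delta_C$ is their average error.

**Step 2: confidence set.** Given thresholds $\varepsilon_m$, let
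$$
\mathcal C(\pi)=\{\theta\in\Theta:\ T_m(\theta,\pi)\le\varepsilon_m\text{ for all }m\}. \tag{2}
$$

**Step 3: from evaluation to optimization.** The two levels are
$$
\begin{aligned}
&\text{(Lower level)}&&\underline J(\pi)=\inf_{\theta\in\mathcal C(\pi)}q_\theta(s^0,\pi),\\
&\text{(Upper level)}&&\text{choose }\widehat\pi\in\Pi\text{ with }\underline J(\widehat\pi)\ge\sup_{\pi\in\Pi}\underline J(\pi)-\bar V/n.
\end{aligned} \tag{3}
$$
If $\mathcal C(\pi)$ is empty, we set $\underline J(\pi)=-\bar V$.

## 4 Information-Theoretic Results

**Assumption 1 (Realizability).** For every $\pi\in\Pi$ there is $\theta_\pi\in\Theta$ with $q^\pi=q_{\theta_\pi}$.

**Assumption 2 (Size of the classes).** For some $L\ge1$, we have $|q_\theta|\le\bar V$ and $|q_\theta-q_{\theta'}|\le L\bar V\|\theta-\theta'\|_\infty$. For some $D\ge1$, every probability measure $\nu$ on $\mathcal S$ and every $\epsilon\in(0,1]$, the class $\Pi$ contains an $\epsilon$-net of size at most $(e/\epsilon)^D$ in the distance $\mathbb E_{s\sim\nu}\mathrm{TV}(\pi(\cdot|s),\pi'(\cdot|s))$.

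With finitely many actions, a policy class of pseudo-dimension $D_\Pi\ge 1$ has $D\le cD_\Pi\log(e|\mathcal A|)$ by Fact G.3. Policies may thus be deterministic and nonsmooth. Assumption 1 is our only structural link between the classes and the MDP. The next property concerns $\mathcal Q$ alone.

**Definition 4.1 (Denjoy–Carleman smoothness).** Let $1=M_0\le M_1\le\cdots$, with $M_{j+1}/M_j$ nondecreasing. We say that $\mathcal Q$ is *of class $C^M$* if $\theta\mapsto q_\theta(s,a)$ is defined and smooth on an open cube containing $\Theta$, and there are constants $A_0,A_1$ such that on this cube
$$
|\partial_\theta^\alpha q_\theta(s,a)|\le A_0A_1^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}
\quad\text{for all }\alpha,s,a. \tag{4}
$$
The sequence $M$, and any class satisfying (4) for it, is *quasianalytic* if
$$
\sum_{j\ge1}\frac{M_{j-1}}{jM_j}=\infty .
$$

The analytic case is $M_j\equiv1$. The sequence $M_j=\prod_{i=1}^j\log^a(i+e)$, with $a\ge0$, is quasianalytic exactly when $a\le1$. No smoothness in $(s,a)$ is required.

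Let $c_0\ge3$ be a sufficiently large absolute constant. For $\delta\in(0,1]$, set
$$
\ell=(d+D)\log(eLn)+\log(e/\delta),\qquad
\varepsilon_m=c_0\bar V\sqrt{(\ell+m)/n}.
$$
The constraints in (2) with $m\ge n$ then hold automatically.

**Theorem 4.1 (Regret under realizability alone).** *Suppose Assumptions 1–2 hold and $\mathcal Q$ is quasianalytic. For every instance there are finite numbers $m_\pi$, $\pi\in\Pi$, independent of $n$ and $\delta$, with the following property. For every $n$ and $\delta$, with probability at least $1-\delta$, all $\pi\in\Pi$ satisfy $\underline J(\pi)\le J(\pi)$ and*
$$
J(\pi)-J(\widehat\pi)\le\frac{9c_0\bar V\,\mathcal U(\pi)}{1-\gamma}
\sqrt{\frac{(d+D)\log(eLn)+\log(e/\delta)+m_\pi}{n}} .
$$

**The price of missing completeness.** Without $m_\pi$, this is the form of the bound known under Bellman completeness [22]. The constant $m_\pi$ is a resolution at which every residual of $\pi$ retains half of its norm after averaging within cells. By [7], it has no bound in terms of $d,D,L,\gamma$ and coverage. It nevertheless disappears from the leading term. Taking $\delta=n^{-2}$ and applying Borel–Cantelli gives, almost surely,
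$$
\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,\big(J(\pi)-J(\widehat\pi_n)\big)
\le\frac{9c_0\bar V\,\mathcal U(\pi)\sqrt{d+D+2}}{1-\gamma}. \tag{5}
$$

**Extrapolation without coverage.** For any $\pi\in\Pi$, define
$$
J^-(\pi)=\min\{q_\theta(s^0,\pi):\ R_\pi(\theta)=0\ \ \mu\text{-a.e.}\}.
$$
This is the pessimistic value given exact knowledge of the Bellman equation on the data distribution. It equals $J(\pi)$ whenever that equation identifies the return, even if $\pi$ leaves the support of $\mu$.

**Theorem 4.2 (No coverage).** *In Theorem 4.1, there are also instance-dependent constants $K_\pi<\infty$ and $\alpha_\pi>0$ such that, on the same event, every $\pi\in\Pi$ satisfies*
$$
J(\pi)-J(\widehat\pi)\le\underbrace{J(\pi)-J^-(\pi)}_{\text{off-support error}}
+\underbrace{K_\pi\Big(\frac{\ell+m_\pi}{n}\Big)^{\alpha_\pi}}_{\text{statistical error}} .
$$

We next show that the smoothness condition cannot be weakened on this scale. In the lower bounds, a learner may be randomized and may output any policy, including a history-dependent one.

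**Theorem 4.3 (Arbitrarily slow regret).** *Fix $\gamma\in(0,1)$ and choose either requirement:*

- *(a) $\mathcal Q$ consists of networks with one hidden layer of three ReLU units, acting on fixed features in $[0,1]^5$;*
- *(b) $\mathcal Q$ is of class $C^M$, for a prescribed non-quasianalytic sequence $M$.*

*There are a countable state space with three actions, a behavior policy $\pi_b$, and classes $\mathcal Q,\Pi$ that meet this requirement and Assumption 2. They have $d=2$, $\bar V=1$, and pseudo-dimensions at most $2$ and $1$, respectively.*

*For these classes, for every learner and every positive sequence $\rho_n\to0$, there is one MDP such that, with $\mu=d_{\pi_b}$:*

1. *Assumption 1 holds and $\Pi$ contains an optimal policy $\pi^*$;*
2. *$d_\pi\le9\mu$ for every $\pi\in\Pi$;*
3. $\displaystyle\limsup_{n\to\infty}\Pr\{J(\pi^*)-J(\widehat\pi_n)\ge\rho_n\}\ge\tfrac12$.

Taking $\Omega$ to be the constants in $[0,9]$ shows that Corollary 4.1 of [28] fails even if its constants may depend on the MDP. The obstruction concerns rates only: algorithm (3) remains consistent against covered policies under Assumptions 1–2 (Appendix A.3).

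**Proposition 4.1 (The exponent $1/2$ is optimal).** *There are an affine class $\mathcal Q$ with $d=2$ and a class $\Pi$, satisfying Assumption 2, with the following property. For every learner and every positive $\rho_n=o(n^{-1/2})$, some realizable instance has an optimal policy $\pi^*\in\Pi$ with $d_{\pi^*}\le4\mu$ and*
$$
\limsup_{n\to\infty}\Pr\{J(\pi^*)-J(\widehat\pi_n)\ge\rho_n\}\ge\tfrac13 .
$$

Say that $(\mathcal Q,\Pi)$ *admits the rate* $\rho_n$ if one learner has $(J(\pi)-J(\widehat\pi_n))_+=O_P(\rho_n)$ on every realizable instance, for every covered $\pi\in\Pi$.

**Corollary 4.1 (Sharp threshold).** *For a sequence $M$ as in Definition 4.1, the following are equivalent.*

1. *$M$ is quasianalytic.*
2. *Every pair $(\mathcal Q,\Pi)$ satisfying Assumption 2, with $\mathcal Q$ of class $C^M$, admits the rate $\sqrt{\log n/n}$.*
3. *Every such pair admits some rate tending to zero.*

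Indeed, (5) gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, apply Theorem 4.3(b) to the square root of a proposed rate.

## 5 Policy Optimization with Fixed Weights

We now return to a single weight class, as in [28]. Let $\Omega$ be a class of $[0,1]$-valued functions with pseudo-dimension $D_\Omega<\infty$. In (3), use
$$
\mathcal C(\pi)=\Big\{\theta:\sup_{\tau\in\Omega}|\mathbb P_n\tau\Delta_{\theta,\pi}|\le\varepsilon_\Omega\Big\},\qquad
\varepsilon_\Omega=c_0\bar V\sqrt{\frac{\ell+D_\Omega\log(en)}{n}} . \tag{6}
$$
Let $e_1,e_2,\dots$ list the indicators of the cells of all the partitions $\mathcal P_m$. A *random weight* is $\tau=\sum_j2^{-j}\xi_je_j$, where the $\xi_j$ are independent and uniform on $[0,1]$.

**Theorem 5.1 (Misspecified weights suffice).** *Suppose Assumptions 1–2 hold and $\mathcal Q$ is quasianalytic. Fix an instance and $\pi\in\Pi$. Assume that either*

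- *(a) the linear span of $\Omega$ is dense in $L_2(\mu)$, or*
- *(b) $\Omega$ consists of $d+1$ independent random weights, drawn independently of the data.*

*Then, almost surely in case (b), there is $K\in[1,\infty)$ such that*
$$
\|R_\pi(\theta)\|\le K\sup_{\tau\in\Omega}|\langle\tau,R_\pi(\theta)\rangle|
\quad\text{for all }\theta\in\Theta. \tag{7}
$$
*Consequently, for every $n$ and $\delta$, with probability at least $1-\delta$ over the data,*
$$
J(\pi)-J(\widehat\pi)\le\frac{3K\,\mathcal U(\pi)\,\varepsilon_\Omega}{1-\gamma}.
$$

On $\mathbb R^p$, indicators of half-spaces satisfy (a) for every $\mu$, because a finite signed measure vanishing on all half-spaces is zero. In case (b), the lower level has only $d+1$ two-sided constraints, and there is no adversary to train. Unlike $m_\pi$, the constant $K$ multiplies the leading term.

### 5.1 An Application to Neural Value Classes

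Let $q_\theta(s,a)=f(\theta,\phi(s,a))$, where $\phi$ is any measurable feature map into a compact set $X\subset\mathbb R^p$. If $f$ is real-analytic near $\Theta\times X$, Cauchy's estimates give (4) with $M_j\equiv1$.

Theorems 4.1, 4.2 and 5.1 therefore apply to networks of any fixed size with weights in a bounded box, built from tanh, sigmoid, softplus, GELU or SiLU units and softmax attention. Theorem 4.3(a) shows that the corresponding regret guarantees are false for ReLU networks. This separation does not appear in supervised regression, where every bounded Lipschitz parameterization gives the parametric rate up to a logarithm.

## 6 Conclusion

On each fixed MDP, realizability and $L_2$ coverage of the comparator give the optimal regret exponent for quasianalytic value classes. No weaker Denjoy–Carleman condition guarantees any rate, and neither does finite pseudo-dimension.

The results have three limitations. The instance-dependent constants can be arbitrarily large, as [7] requires. The guarantees assume that (3) is solved globally, and we do not claim computational efficiency. Finally, Corollary 4.1 classifies smoothness conditions, and a characterization of individual classes remains open.

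---

# Supplementary Material

## A Proof of Theorem 4.1

Let $E_m$ denote conditional expectation under $\mu$ given the partition $\mathcal P_m$.

### A.1 Proof of Lemma A.1

**Lemma A.1 (Compactness of residual directions).** *Let $\mathcal Q$ be quasianalytic. Fix any instance and any policy $\pi$.*

1. *There is a compact set $\mathcal K$ of unit vectors in $L_2(\mu)$ that contains $R_\pi(\theta)/\|R_\pi(\theta)\|$ whenever $R_\pi(\theta)\ne0$. For some $C<\infty$ and all $\eta\in(0,1)$, the set $\mathcal K$ contains an $\eta$-net of size at most $C\eta^{-d}$.*
2. *If $Z=\{\theta\in\Theta:R_\pi(\theta)=0\}$ is nonempty, there are $C<\infty$ and $a\in(0,1]$ such that $\operatorname{dist}(\theta,Z)\le C\|R_\pi(\theta)\|^a$ on $\Theta$.*

*Proof.* By (4) and Taylor's theorem, $\theta\mapsto q_\theta$ is smooth as a map into the bounded measurable functions with the supremum norm. The operator $\gamma P^\pi-I$ maps this space into $L_2(\mu)$ with norm at most $2$. Hence $R_\pi$ is a smooth $L_2(\mu)$-valued map, and the norms of its derivatives obey (4) with another constant $A_0'$.

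Monotonicity of $M_{j+1}/M_j$ gives $M_iM_j\le M_{i+j}$. By Leibniz's rule,
$$
\big|\partial^\alpha\|R_\pi(\theta)\|^2\big|\le(A_0')^2(2A_1)^{|\alpha|}|\alpha|!\,M_{|\alpha|}.
$$

Put $\vartheta(t)=(\sin^2t_1,\dots,\sin^2t_d)$. This map sends both $\mathbb R^d$ and $[0,2]^d$ onto $\Theta$. Let $F(t)=\|R_\pi(\vartheta(t))\|^2$. If $F\equiv0$, both claims are trivial.

Otherwise apply Fact G.1 to $F$ and $[0,2]^d$, obtaining a proper surjection $\sigma$. The preimage of $[0,2]^d$ is compact, so it is covered by finitely many closed coordinate cubes $Y$. Each is centered at $0$ and lies in a larger open cube on which the smooth map $\Phi=R_\pi\circ\vartheta\circ\sigma$ satisfies
$$
\|\Phi(y)\|^2=y^\alpha G(y),
$$
with $G$ smooth and nowhere zero. The left side is nonnegative, so $\alpha=2\beta$ for a multi-index $\beta$, and $G>0$.

We now divide the vector $\Phi$ by the monomial $y^\beta$. If $\beta_i\ge1$, then $\Phi$ vanishes on $\{y_i=0\}$. Therefore $\Phi=y_i\Phi_1$, where
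$$
\Phi_1(y)=\int_0^1\partial_i\Phi(y_1,\dots,ty_i,\dots,y_d)\,dt
$$
is smooth. Let $\beta'$ be $\beta$ with its $i$th entry reduced by one. Then $\|\Phi_1\|=|y^{\beta'}|\sqrt G$ where $y_i\neq0$, and hence everywhere by continuity. After $|\beta|$ such steps we obtain a smooth map $\Psi$ with
$$
\Phi(y)=y^\beta\Psi(y),\qquad\|\Psi(y)\|=\sqrt{G(y)}>0 .
$$

Every normalized nonzero residual thus equals $\pm\Psi(y)/\|\Psi(y)\|$ for some $y$ in one of the cubes. The map $\Psi/\|\Psi\|$ is smooth near $Y$, so it is Lipschitz on $Y$. Let $\mathcal K$ be the union of these finitely many images and their negatives. Images of grids in the cubes give the required nets. This proves the first claim.

For the second, write $\theta=\vartheta(\sigma(y))$ with $y\in Y$. Then $|y^\beta|\le C\|R_\pi(\theta)\|$. If $\beta\ne0$, some $i$ with $\beta_i>0$ satisfies $|y_i|\le(C\|R_\pi(\theta)\|)^{1/|\beta|}$. Setting this coordinate to zero gives a point that $\vartheta\circ\sigma$ maps into $Z$. Since $\vartheta\circ\sigma$ is Lipschitz on $Y$, the claim holds on this cube with exponent $1/|\beta|$.

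If $\beta=0$, the residual norm is bounded away from zero on $Y$, and the claim holds with any exponent. Residual norms are bounded above, so the smallest of the finitely many exponents works on all of $\Theta$. ∎

### A.2 Proof of Lemma A.2

**Lemma A.2.** *Under Assumption 2, with probability at least $1-\delta$, all $m\ge1$, $\theta\in\Theta$ and $\pi\in\Pi$ satisfy*
$$
\tfrac12\|E_mR_\pi(\theta)\|-\varepsilon_m\le T_m(\theta,\pi)\le2\|E_mR_\pi(\theta)\|+\varepsilon_m .
$$

*Proof.* Put $B=3\bar V$, so that $|\Delta_{\theta,\pi}|\le B$.

**A fixed triple.** Fix $m,\theta,\pi$ and $t>0$. Write $\Delta=\Delta_{\theta,\pi}$ and $f=E_mR_\pi(\theta)$. Then $f$ is the conditional mean of $\Delta$ given the cell, and $|f|\le B$.

The variable $2f\Delta-f^2$ has mean $\|f\|^2$ and absolute value at most $3B|f|$. Since $f\in\Omega_m$, Bernstein's inequality gives, with probability at least $1-e^{-t}$,
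$$
T_m^2\ge\mathbb P_n(2f\Delta-f^2)
\ge\|f\|^2-3B\|f\|\sqrt{\frac{2t}n}-\frac{4B^2t}n
\ge\frac{\|f\|^2}2-\frac{13B^2t}n .
$$
Similarly, $\mathbb P_nf^2\le2\|f\|^2+2B^2t/n$ with probability at least $1-e^{-t}$.

For each occupied cell $C$, let $W_C$ be $n_C^{-1/2}$ times the sum of $\Delta-f$ over its samples. Conditional on the cell labels, these variables are independent and centered. By Hoeffding's lemma they are sub-Gaussian with variance proxy $B^2$, so $\mathbb E\exp(W_C^2/(4B^2))\le\sqrt2$. Markov's inequality gives $\sum_CW_C^2\le4B^2(m+t)$ with probability at least $1-e^{-t}$.

By the triangle inequality, $T_m\le(\mathbb P_nf^2)^{1/2}+(\sum_CW_C^2/n)^{1/2}$. Thus, with probability at least $1-3e^{-t}$,
$$
\tfrac12\|f\|-3B\sqrt{t/n}\le T_m\le2\|f\|+4B\sqrt{(m+t)/n}. \tag{A.1}
$$

**A finite net.** Let $\Theta_0$ be a $1/(Ln)$-net of $\Theta$ with at most $(2Ln)^d$ points. Let $\Pi_0$ be a $1/n$-net of $\Pi$ for the law of $s'$, with at most $(en)^D$ points. Neither depends on the data. Apply (A.1) with
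$$
t=m+\log(6|\Theta_0||\Pi_0|/\delta)\le m+c\ell .
$$
A union bound shows that (A.1) holds for all $m$ and all pairs in the net with probability at least $1-\delta/2$.

**All pairs.** Let $h_{\pi,\pi'}(s')=\mathrm{TV}(\pi(\cdot|s'),\pi'(\cdot|s'))$. These functions take values in $[0,1]$ and have uniform $L_1$ covering numbers at most $(2e/\epsilon)^{2D}$. By Fact G.2, with probability at least $1-\delta/2$, all of them satisfy $\mathbb P_nh\le3\mathbb Eh+c\ell/n$.

For any $(\theta,\pi)$ and its nearest pair $(\theta',\pi')$ in the net,
$$
|\Delta_{\theta,\pi}-\Delta_{\theta',\pi'}|\le2\bar V/n+2\bar Vh_{\pi,\pi'}(s').
$$
Since $h^2\le h$ and $\mathbb Eh_{\pi,\pi'}\le1/n$, this difference has empirical and population $L_2$ norms at most $c\bar V\sqrt{\ell/n}$.

The quantities $T_m$ and $\|E_mR_\pi(\theta)\|$ are the norms of orthogonal projections of $\Delta_{\theta,\pi}$ in the empirical and population spaces, respectively. Each therefore changes by at most $c\bar V\sqrt{\ell/n}$ on passing to the net. Choosing $c_0$ large enough completes the proof. ∎

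### A.3 Proof of Theorem 4.1

By martingale convergence, $E_mv\to v$ for every $v\in L_2(\mu)$. The $E_m$ are contractions, so the convergence is uniform on compact sets. Applying this to the set $\mathcal K$ of Lemma A.1 gives a finite $m_\pi$ such that
$$
\|R_\pi(\theta)\|\le2\|E_{m_\pi}R_\pi(\theta)\|\qquad\text{for all }\theta\in\Theta. \tag{A.2}
$$

Work on the event of Lemma A.2. Since $R_\pi(\theta_\pi)=0$, we have $\theta_\pi\in\mathcal C(\pi)$ for every $\pi\in\Pi$. Hence $\underline J\le J$ on $\Pi$, and (3) gives
$$
J(\pi)-J(\widehat\pi)\le J(\pi)-\underline J(\pi)+\bar V/n. \tag{A.3}
$$
Every $\theta\in\mathcal C(\pi)$ satisfies $\|E_mR_\pi(\theta)\|\le4\varepsilon_m$ for all $m$. By (A.2),
$$
\sup_{\theta\in\mathcal C(\pi)}\|R_\pi(\theta)\|\le8\varepsilon_{m_\pi}. \tag{A.4}
$$
Combine (1), (A.3) and (A.4), using $\bar V/n\le\varepsilon_{m_\pi}$ and $\mathcal U(\pi)\ge1$. ∎

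**Consistency without quasianalyticity.** For every $m$, the left side of (A.4) is at most
$$
4\varepsilon_m+\sup_{\theta\in\Theta}\|(I-E_m)R_\pi(\theta)\|.
$$
Under Assumption 2 the set $R_\pi(\Theta)$ is compact, so the second term tends to zero as $m\to\infty$. Take $\delta=n^{-2}$, let $n\to\infty$, and then let $m\to\infty$. This gives $\liminf_nJ(\widehat\pi_n)\ge J(\pi)$ almost surely for every covered $\pi\in\Pi$.

## B Proof of Theorem 4.2

By (A.4) and Lemma A.1(2), every $\theta\in\mathcal C(\pi)$ lies within $C(8\varepsilon_{m_\pi})^a$ of a parameter with zero residual. Assumption 2 then gives
$$
\underline J(\pi)\ge J^-(\pi)-L\bar VC(8\varepsilon_{m_\pi})^a .
$$
Substitute this into (A.3) and take $\alpha_\pi=a/2$. The term $\bar V/n$ is absorbed into the constant $K_\pi$. ∎

## C Proof of Theorem 4.3

The unknown parameter encodes infinitely many bits. Bit $k$ determines one decision, and a hidden subset of states conceals that bit until the sample is very large. The values at this decision do not depend on later bits, so resolving one decision gives no information about the next.

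### C.1 Construction

**Bits.** For a binary word $w$ of length $k-1\ge0$, let
$$
t_w=\sum_{j<k}2w_j3^{-j}+3^{-k}.
$$
The interval $(t_w,t_w+3^{-k})$ is a gap of the middle-thirds Cantor set. Let $h_w:\mathbb R\to[0,1]$ be nondecreasing, equal to $0$ on $(-\infty,t_w]$ and to $1$ on $[t_w+3^{-k},\infty)$. Let $\lambda_k\in(0,1]$ be reward scales. Lemma C.1 specifies $h_w$ and $\lambda_k$.

For $b\in\{0,1\}^{\mathbb N}$, put $\theta^*=\sum_k2b_k3^{-k}$ and $b_w=h_w(\theta^*)$. Then $b_w=\mathbf 1\{\theta^*>t_w\}$ for every $w$. In particular, $b_w=b_k$ when $w$ is the prefix $b_{<k}$.

**Dynamics.** An MDP is specified by $b$, positive probabilities $p_k$ summing to one, integers $N_k$, and sets $H_k\subset\{1,\dots,2N_k\}$ of size $N_k$. Write $H_k'=\{1,\dots,2N_k\}\setminus H_k$.

The actions are $0,1,2$. The states are $s^0$, an absorbing state $\bot$ with zero reward, and $s_w,g_w,z_w,x_{w,i}$ for all words $w$ and all $i\in\mathbb N$. Every action at $s^0$ has reward zero and leads to $s_{b_{<k}}$ with probability $p_k$. For $w$ of length $k-1$, the other transitions are as follows, with all unlisted probability going to $\bot$.

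| State | Action | Reward | Next state |
|---|---|---|---|
| $s_w$ | $0$ | $3\gamma^2\lambda_k/8$ | $\bot$ |
| $s_w$ | $1$ | $0$ | $x_{w,i}$, with $i$ uniform on $H_k$ |
| $s_w$ | $2$ | $0$ | $x_{w,i}$, with $i$ uniform on $H_k'$ |
| $x_{w,i}$, $i\notin H_k'$ | any | $0$ | $g_w$ with probability $(1+b_w)/4$ |
| $x_{w,i}$, $i\in H_k'$ | any | $0$ | $g_w$ with probability $(1-b_w)/4$, and $z_w$ with probability $1/2$ |
| $g_w$ | any | $\lambda_k$ | $\bot$ |
| $z_w$ | $0$ | $0$ | $\bot$ |
| $z_w$ | $1,2$ | $\lambda_kb_w$ | $\bot$ |

**Policies.** The behavior policy plays $0$ at every $z_w$ and is uniform elsewhere. Let $\Pi=\{\pi_\omega:\omega\in[0,1]\}$, where $\pi_\omega$ plays $\mathbf 1\{\omega>t_w\}$ at $s_w$ and plays $1$ at all other states.

**Realizability.** Every $\pi\in\Pi$ plays $1$ at $z_w$. Since $(1-b_w)/4+b_w/2=(1+b_w)/4$, we have, for every $i$,
$$
q^\pi(x_{w,i},\cdot)=\gamma\lambda_k\frac{1+b_w}4,\qquad
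q^\pi(s_w,1)=q^\pi(s_w,2)=\gamma^2\lambda_k\frac{1+b_w}4 .
$$
Also $q^\pi(s^0,\cdot)=J(\pi)\in[0,1]$. At all other pairs, $q^\pi$ equals the immediate reward.

Define $q_\theta$ by replacing $J(\pi)$ with $\theta_1$ and $b_w$ with $h_w(\theta_2)$ in these expressions. Thus
$$
q_\theta=\phi_0+\theta_1\phi_1+\phi_2\,\lambda_kh_w(\theta_2), \tag{C.1}
$$
where $\phi_1=\mathbf 1\{s=s^0\}$, and $\phi_0,\phi_2\in[0,1]$ are fixed functions of $(s,a)$ that vanish at $s^0$ and $\bot$. The class takes values in $[0,1]$ and does not depend on $b,p_k,N_k$ or $H_k$. Assumption 1 holds with $\theta_\pi=(J(\pi),\theta^*)$. Action $1$ is optimal at $z_w$, and $1/4<3/8<1/2$, so $\pi^*=\pi_{\theta^*}$ is optimal.

**Coverage.** Policies in $\Pi$ never reach $z_w$, or $x_{w,i}$ with $i\in H_k'$. The ratio $d_\pi/\mu$ is at most $3$ at $s^0$ and $s_w$, and at most $9$ at the remaining $x_{w,i}$.

Starting from $s_w$, a policy in $\Pi$ visits $(g_w,1)$ with probability at most $1/2$. The behavior policy does so with probability $\frac23\cdot\frac14\cdot\frac13=\frac1{18}$. Finally, $d_\pi(\bot,1)\le\gamma^2$ and $\mu(\bot,1)\ge\gamma^2/9$. Hence $d_\pi\le9\mu$.

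**Pseudo-dimension.** Thresholding two monotone functions of one real parameter produces at most three of the four sign patterns. Each $\pi_\omega(a|s)$ is monotone in $\omega$, and each $q_\theta(s,a)$ is a monotone function of a single coordinate of $\theta$. The pseudo-dimensions of $\Pi$ and $\mathcal Q$ are therefore at most $1$ and $2$. By Fact G.3, $\Pi$ satisfies Assumption 2.

### C.2 Proof of Lemma C.1

**Lemma C.1.** *The functions $h_w$ and scales $\lambda_k$ can be chosen so that (C.1) is uniformly Lipschitz in $\theta$ and meets requirement (a). They can also be so chosen for requirement (b).*

*Proof.* For (a), take $\lambda_k=3^{-k}$ and let $h_w$ be linear on its gap. Put $\phi_3=t_w\phi_2$ and $\phi_4=(t_w+3^{-k})\phi_2$. Then
$$
q_\theta=(\phi_0+\theta_1\phi_1)_++(\theta_2\phi_2-\phi_3)_+-(\theta_2\phi_2-\phi_4)_+ ,
$$
which is a three-unit ReLU network with $L=1$.

For (b), we use the classical infinite-convolution construction [10, Section 1.3]. Put $\Lambda_j=j!M_j$, so that $\sum_j\Lambda_{j-1}/\Lambda_j<\infty$. For each $k$, choose an integer $j_0$ and $\zeta\in(0,1]$ such that the numbers
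$$
a_j=\begin{cases}\zeta\Lambda_{j-1}/\Lambda_j,&j\le j_0,\\ \Lambda_{j-1}/\Lambda_j,&j>j_0\end{cases}
$$
sum to at most $3^{-k}$. Let $h$ be the distribution function of $\sum_ja_j\xi_j$, with $\xi_j$ independent and uniform on $[0,1]$. It rises from $0$ to $1$ within $[0,3^{-k}]$.

For every $j$, the function $h$ is the convolution of a continuous distribution function with the uniform densities on $[0,a_1],\dots,[0,a_j]$. Differentiating a convolution with the uniform density on $[0,a]$ gives a difference quotient of step $a$. Hence $h$ is smooth and
$$
|h^{(j)}|\le\frac{2^j}{a_1\cdots a_j}\le\zeta^{-j_0}2^j\Lambda_j .
$$
Set $h_w(t)=h(t-t_w)$ and $\lambda_k=\zeta^{j_0}$. Then $|(\lambda_kh_w)^{(j)}|\le2^jj!M_j$ for every $w$. This proves (4), and we may take $L=2M_1$. ∎

### C.3 Proof of Theorem 4.3

It remains to prove the regret bound. Fix a learner and a positive sequence $\rho_n\to0$.

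**Choice of scales.** Set $\bar p_1=1$ and $n_0=0$. Given $\bar p_k$, choose $n_k>n_{k-1}$ with $\rho_{n_k}\le\gamma^3\bar p_k\lambda_k/32$, and put
$$
\bar p_{k+1}=\min\Big\{\frac{\bar p_k}2,\frac1{kn_k}\Big\},\qquad
p_k=\bar p_k-\bar p_{k+1},\qquad N_k=kn_k^2 .
$$
Then $\sum_kp_k=1$, and
$$
\rho_{n_k}\le\frac{\gamma^3p_k\lambda_k}{16},\qquad n_k\sum_{j>k}p_j\le\frac1k. \tag{C.2}
$$
Draw the bits $b_k$ independently and uniformly. Let $H_k=\psi_k(\{1,\dots,N_k\})$, where the $\psi_k$ are independent uniform permutations of $\{1,\dots,2N_k\}$, independent of $b$.

**Small regret identifies a bit.** Let $\chi$ be the probability that the output policy plays $0$, given that it reaches $s_{b_{<k}}$. This is determined by the output policy and $b_{<k}$.

Its loss from that state is at least $\chi\gamma^2\lambda_k/8$ if $b_k=1$, and at least $(1-\chi)\gamma^2\lambda_k/8$ if $b_k=0$. This loss enters the regret with weight $\gamma p_k$, and the losses from the other states are nonnegative. By (C.2), the regret is at least $\rho_{n_k}$ whenever
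$$
\mathbf 1\{\chi<1/2\}\ne b_k. \tag{C.3}
$$

**The data hide that bit.** A sample from $\mu$ can be generated by running an episode of $\pi_b$ and reporting its transition at an independent time $t$, drawn with probability $(1-\gamma)\gamma^t$. Say that the episode has *level* $j$ if it enters $s_{b_{<j}}$. Samples of level below $k$ depend only on $b_{<k}$ and $\psi_1,\dots,\psi_{k-1}$.

In a level-$k$ episode, generate the index $i$ as $\psi_k(i')$. Here $i'$ is uniform on $\{1,\dots,N_k\}$ after action $1$, and uniform on $\{N_k+1,\dots,2N_k\}$ after action $2$. Everything in the episode except the displayed index $i$ is then independent of $\psi_k$.

Erase this index from the reported transition. Given $b_{<k}$, the resulting law does not depend on the remaining bits:

- At times $0$ and $1$, this is immediate from the construction.
- At time $2$, the state is $\bot$ with probability $1/3$. Otherwise it is an $x$-state, whose index is equally likely to lie in $H_k$ or $H_k'$. Its successor is then $g_w$, $z_w$ or $\bot$ with probabilities $1/4$, $1/4$ and $1/2$, for either value of $b_k$.
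- At time $3$, the state has the law determined by these probabilities. The reward does not involve $b_k$, because $\pi_b$ plays $0$ at $z_w$.
- At later times, the state is $\bot$.

Now modify a dataset of size $n_k$ in two ways. Replace every sample of level above $k$ by a blank. If two level-$k$ episodes have the same $i'$, replace the displayed level-$k$ indices by a fresh uniformly random sequence of distinct elements of $\{1,\dots,2N_k\}$.

If there is no such collision, the displayed indices are already a uniformly random sequence of distinct elements, because $\psi_k$ is uniform. In both cases this holds conditionally on $b$ and on the rest of the modified data. The modified dataset is therefore independent of $b_k$ given $b_{<k}$. It differs from the true dataset with probability at most
$$
n_k\sum_{j>k}p_j+\binom{n_k}2\frac1{N_k}\le\frac2k .
$$
Any guess of $b_k$ from the modified data and $b_{<k}$ is wrong with probability $1/2$. Hence (C.3) has probability at least $1/2-2/k$.

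**One MDP.** For an MDP $\mathcal M$ in the family, let $e_k(\mathcal M)$ be the probability of regret at least $\rho_{n_k}$ at sample size $n_k$. The reverse Fatou lemma gives
$$
\mathbb E_{\mathcal M}\limsup_ke_k(\mathcal M)\ge\limsup_k\mathbb E_{\mathcal M}e_k(\mathcal M)\ge\tfrac12 .
$$
Thus some fixed $\mathcal M$ has $\limsup_ke_k(\mathcal M)\ge1/2$. ∎

## D Proof of Proposition 4.1

Use two actions and the states $s^0$, $g$, $\bot$ and $s_y$ for $y\in[0,1]$. At $s_y$, action $0$ pays $\gamma y$ and leads to $\bot$. Action $1$ pays zero, and leads to $g$ with probability $p$ and to $\bot$ otherwise. State $g$ pays $1$ and leads to the absorbing state $\bot$. Other rewards are zero.

The only unknown values are $q^\pi(s_y,1)=\gamma p$ and $q^\pi(s^0,\cdot)=J(\pi)$, so an affine class with $d=2$ is realizable. Let $\Pi$ consist of the policies that play $\mathbf 1\{y<\omega\}$ at $s_y$ and $1$ elsewhere. It has pseudo-dimension one and contains an optimal policy. Under uniform behavior, every $\pi\in\Pi$ satisfies $d_\pi\le4\mu$.

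Since $\rho_n=o(n^{-1/2})$, we can choose integers $n_k$ with $n_{k+1}\ge9n_k$ such that $\lambda_k=1/(12\sqrt{n_k})$ satisfies $\rho_{n_k}\le\gamma^24^{-k}\lambda_k/2$. For fair independent bits $b_k$, and words $w$ of length $k-1$, set
$$
p=\tfrac12+\sum_k(2b_k-1)\lambda_k\in\big[\tfrac38,\tfrac58\big],\qquad
y_w=\tfrac12+\sum_{j<k}(2w_j-1)\lambda_j .
$$
Let $s^0$ lead to $s_{y_w}$ with probability $2\cdot4^{-k}$, for every $k$ and every such $w$. These probabilities sum to one.

For $w=b_{<k}$, the difference $p-y_w$ has sign $2b_k-1$ and magnitude at least $\lambda_k/2$. A policy that takes the wrong action there with probability at least $1/2$ has regret at least $\gamma^24^{-k}\lambda_k/2\ge\rho_{n_k}$.

Flipping $b_k$ changes $p$ by $2\lambda_k$. Each sample is a fixed randomized function of one Bernoulli$(p)$ variable. The divergence between the two data laws at sample size $n_k$ is thus at most $n_k(2\lambda_k)^2\cdot64/15<1/8$. By Pinsker's inequality their total variation distance is at most $1/4$, so every test of $b_k$ has average error at least $3/8$. The reverse Fatou argument of Appendix C.3 completes the proof. ∎

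## E Proof of Theorem 5.1

Let $\mathcal K$ be the set from Lemma A.1. If it is empty, (7) is trivial. Otherwise, the function $v\mapsto\sup_{\tau\in\Omega}|\langle\tau,v\rangle|$ is continuous on the compact set $\mathcal K$. If it has no zero there, the reciprocal of its minimum is a valid $K$ in (7).

**Case (a).** A vector orthogonal to a class with dense span is zero, so it does not belong to $\mathcal K$.

**Case (b).** The functions $e_j$ have dense span by martingale convergence. By compactness,
$$
\kappa=\min_{v\in\mathcal K}\max_j2^{-j}|\langle e_j,v\rangle|>0 .
$$
Fix $v\in\mathcal K$ and an index $j$ attaining the inner maximum. Conditional on the other coefficients of a random weight $\tau$, the variable $\langle\tau,v\rangle$ is uniform on an interval of length at least $\kappa$. Hence $\Pr\{|\langle\tau,v\rangle|\le\eta\}\le2\eta/\kappa$.

Suppose some element of $\mathcal K$ is orthogonal to all $d+1$ weights. Since each weight has norm at most one, some point of the $\eta$-net has all $d+1$ inner products at most $\eta$ in absolute value. This has probability at most
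$$
C\eta^{-d}(2\eta/\kappa)^{d+1},
$$
which tends to zero with $\eta$. Thus (7) holds almost surely.

**Regret.** Condition on $\Omega$. The functions $\tau\Delta_{\theta,\pi}/(3\bar V)$ take values in $[-1,1]$. By Assumption 2 and Fact G.3, the logarithm of their uniform $L_1$ covering number at scale $\epsilon\le1$ is at most
$$
c(d+D)\log(eL/\epsilon)+cD_\Omega\log(e/\epsilon).
$$
Fact G.2 shows that, with probability at least $1-\delta$, all $\tau,\theta,\pi'$ satisfy
$$
|\mathbb P_n\tau\Delta_{\theta,\pi'}-\langle\tau,R_{\pi'}(\theta)\rangle|\le\varepsilon_\Omega .
$$
On this event, $\theta_{\pi'}\in\mathcal C(\pi')$ for all $\pi'\in\Pi$, so (A.3) holds. By (7), every $\theta\in\mathcal C(\pi)$ has $\|R_\pi(\theta)\|\le2K\varepsilon_\Omega$. Apply (1) and use $\bar V/n\le\varepsilon_\Omega$. ∎

## F Additional Related Works

**Offline RL without completeness.** Xie and Jiang [23] use realizability together with a strong coverage condition on individual transitions. Other approaches use trajectories and linear realizability of all policies [18, 19], or occupancy weights [20]. Computational efficiency under all-policy linear realizability is studied in [27]. The evaluation guarantee of [12] assumes only realizability, but depends on the size of learned weights. Liu et al. [13] give further uniform lower bounds under partial coverage.

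The closest result is that of Zanette [24], which replaces completeness by a relative approximation error $\beta\le1$ and pays a factor $1/(1-\beta)$. That bound requires $\beta<1$. Inequality (A.2) shows that, for quasianalytic classes, an analogous relative condition holds automatically at some finite resolution.

**Minimax learning.** Confidence sets based on weighted average Bellman errors appear in [11, 25, 28], and [29] combines such errors with $L_2$ coverage. The statistic $T_m^2$ is the modified Bellman residual loss of [3] with a histogram auxiliary class.

**Singular models and generic tests.** In the analytic case, the factorization in Lemma A.1 is the one Watanabe uses for log-likelihood ratios [21, Lemma 4]. We apply it to Bellman residuals, and use [4] to reach quasianalytic classes. The dimension count in Theorem 5.1(b) follows generic embedding arguments [16]. Finite numbers of generic tests are also known to identify analytic models [1, 17]. Our regret bound needs the linear stability inequality (7), which is stronger than identification.

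**Lower bounds on a fixed instance.** The hidden-subset device in Appendix C is adapted from [7]. Using infinitely many scales and applying Fatou's lemma follows [2, 5].

## G Analytic and Statistical Learning Tools

**Fact G.1 (Resolution of singularities; [4, Section 4 and Theorem 5.9]).** Let $M$ be quasianalytic. The smooth scalar functions that locally satisfy bounds of the form (4) include the analytic functions and are closed under composition. Let $F\not\equiv0$ be such a function on $\mathbb R^d$, and let $X\subset\mathbb R^d$ be compact.

There are an open neighborhood $W$ of $X$, a smooth $d$-dimensional manifold $W'$, and a proper smooth surjection $\sigma:W'\to W$ with the following property. Every point of $W'$ has local coordinates $y$, centered at that point, in which $F(\sigma(y))=y^\alpha G(y)$ for a multi-index $\alpha$ and a smooth nowhere-zero function $G$. The analytic case is due to Hironaka.

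**Fact G.2 (Uniform deviations; [15, Chapter II], [8, Theorem 3]).** Let $\mathcal F$ be a class of $[0,1]$-valued functions whose $L_1$ covering numbers under every probability measure are at most $N(\epsilon)$. For an absolute constant $c$ and every $\epsilon>0$,
$$
\Pr\Big\{\sup_{f\in\mathcal F}|\mathbb P_nf-\mathbb Ef|>\epsilon\Big\}\le cN(\epsilon/c)e^{-n\epsilon^2/c},
$$
$$
\Pr\{\exists f\in\mathcal F:\ \mathbb P_nf>3\mathbb Ef+\epsilon\}\le cN(\epsilon/c)e^{-n\epsilon/c}.
$$

**Fact G.3 (Pseudo-dimension and covering; [9]).** The pseudo-dimension of $\mathcal F$ is the VC dimension of the sets $\{(x,t):f(x)>t\}$, $f\in\mathcal F$. If a $[0,1]$-valued class has pseudo-dimension $p$, then under every probability measure and for every $\epsilon\in(0,1]$ it contains an $L_1$ $\epsilon$-net of size at most $e(p+1)(2e/\epsilon)^p$.
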